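# The Capacity of Composite Least Squares Classifiers for Exponentially Many Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares classifiers have closed-form solutions, which makes them attractive when the number of classes $k$ is large. The composite least squares (CLS) classifier of Park, Liu, Liu and Scholl (2010) puts weight $\gamma$ on the score of the correct class and weight $1-\gamma$ on the others. We ask how many classes it can separate in dimension $d$. Our model has equally large Gaussian classes with independent Gaussian means, well-conditioned between-class and within-class covariances, and $k$ exponential in $d$. For every fixed $\gamma<1$, the error of the linear CLS classifier tends to one once $k\ge e^{d/2}$, whatever the noise level, penalty or sample size. When the two covariances are proportional, an explicit weight with $1-\gamma$ of order $d/k$ removes this barrier. It attains the Shannon limit on $k$ and, up to $o(1)$, the Bayes error. For general covariances, with a sample size per class that grows more slowly than $d$, we find the exact limit of all symmetric convex quadratic losses on ridge-penalized, sum-zero linear scores. It equals the Shannon limit precisely when the within-class covariance is a nonnegative combination of the between-class covariance and the identity. In general it can be smaller by an arbitrarily large factor.

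**Keywords:** Bayes error; Identification capacity; Mismatched decoding; Multicategory classification; Squared loss

## 1 Introduction

Many classification problems have far more classes than features. Speaker and face identification are familiar examples. Park et al. (2010) designed the CLS classifier for large $k$. They proved Fisher consistency for every $\gamma\in[0,1]$, observed that accuracy depends strongly on $\gamma$, and recommended choosing $\gamma$ from $\{0,0.5,1\}$. Fisher consistency does not distinguish between these values, so their theory leaves open how much the weight can gain.

A similar question has since arisen for neural networks. Demirkaya et al. (2020) and Hui and Belkin (2021) found that the squared loss works better with many classes if the correct class receives extra weight. The explanations of Demirkaya et al. and of Zhou et al. (2022) concern the optimization landscape. Sharp error formulas for least squares classifiers are known for fixed $k$ (Thrampoulidis et al., 2020; Loureiro et al., 2021). Subramanian et al. (2022) and Wu and Sahai (2023) treat minimum-norm interpolation with polynomially many classes. Abramovich and Pensky (2019) allow very large $k$, but study a nearest-centroid rule. We know of no earlier threshold for a fitted CLS classifier with exponentially many classes.

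In this paper we find such thresholds in the Gaussian model of Section 2.2. Our main findings are the following.

- A fixed weight $\gamma<1$ cannot handle $e^{d/2}$ classes. Neither can an unpenalized polynomial fit of fixed degree with such a weight.
- For proportional covariances, the weight $\gamma^*=(k+vd)/(k+2vd)$, with an explicit $v\le1$, attains the Bayes error asymptotically. This includes the critical window in which that error moves from zero to one.
- For general covariances, and $m$ observations per class with $1\ll m\ll d$, we compute the best threshold of any symmetric quadratic loss. We also determine its distance from the Shannon limit up to constants.

Together these results show how far tuning can improve the CLS classifier, and where the improvement stops.

We borrow from information theory. The Shannon limit for identification is due to Willems et al. (2003). Our threshold is a generalized mutual information, a quantity from mismatched decoding (Kaplan and Shamai, 1993; Ganti et al., 2000). The change of measure and the normal approximation that we use are standard there (see also Polyanskiy et al., 2010). Our contribution is to identify the decoder that the CLS fit implements, and to find when it is optimal. Its score is a ratio, and it depends on the scatter within each class.

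Section 2 describes the classifier and the model. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Background on Classification with Many Classes

### 2.1 The CLS classifier

Class $j\in\{1,\dots,k\}$ has training points $x_{j1},\dots,x_{jm}\in\mathbb R^d$, and $n=km$. For scores with $\sum_jf_j=0$, the CLS loss is
$$\ell(f,y)=\gamma(k-1-f_y)^2+(1-\gamma)\sum_{j\ne y}(1+f_j)^2 .$$
The linear classifier takes $f_j(x)=\beta_j^Tz$ with $z=(1,x^T)^T$. It minimizes
$$\sum_{j,l}\ell(f(x_{jl}),j)+\lambda\sum_j\|\beta_j\|^2\quad\text{subject to}\quad\sum_j\beta_j=0, \tag{1}$$
and predicts the class with the largest score. The case $\gamma=0$ is the proximal SVM of Tang and Zhang (2006). The case $\gamma=1/2$ is ridge regression on class indicators.

Up to an additive constant,
$$\ell(f,y)=a\|f\|^2+\kappa f_y^2-2bf_y, \tag{2}$$
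with $a=1-\gamma$, $\kappa=2\gamma-1$ and $b=1+(k-2)\gamma$. Every quadratic loss on sum-zero scores that is invariant under relabeling has the form (2). Indeed, it depends on the other scores only through their sum, which is $-f_y$, and their sum of squares.

We call (2) a *symmetric quadratic loss* if it is convex and $b>0$. For $k\ge3$, convexity implies $a\ge0$ and $\kappa\ge-2a$. We assume $\lambda\ge0$ and $an+\lambda>0$, and put
$$\eta=\frac{\lambda}{an+\lambda}\in[0,1],\qquad w=\frac{\kappa m}{an+\lambda}\ge-\frac2k,\qquad w_+=\max(w,0).$$
The classifier depends on the loss and the penalty only through $(\eta,w)$. Every pair with $w>0$ comes from a CLS classifier: take $\gamma=1-(1-\eta)g/n$ and $\lambda=\eta g$, where $1/g=w/m+2(1-\eta)/n$.

### 2.2 The model and its Shannon limit

We use the random effects model of probabilistic discriminant analysis (Ioffe, 2006). The means $\mu_j$ are independent $N(0,B)$. Given the means, the training points $x_{jl}$ are independent $N(\mu_j,W)$. A test label $Y$ is uniform, and the test point is a fresh draw $X\sim N(\mu_Y,W)$. We write Err for the misclassification probability, averaged over all these variables.

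The covariances of $X$ and of the class average $\bar x_j$ are
$$\Sigma=B+W,\qquad V=B+W/m .$$
We let $d\to\infty$. The quantities $k,m,B,W,\gamma,\lambda$ are nonrandom and may depend on $d$. Our standing assumption is:

**(A)** For a constant $L$, the eigenvalues of $B$ and $W$, and the ratio $(\log k)/d$, lie in $[1/L,L]$.

A classifier has *capacity* $C$, which may depend on $d$, if two statements hold for every $\epsilon>0$. First, Err $\to0$ when $\log k\le(C-\epsilon)d$. Second, Err $\to1$ when $\log k\ge(C+\epsilon)d$.

Let $r_1,\dots,r_d$ be the singular values of $\Sigma^{-1/2}BV^{-1/2}$. They are the canonical correlations of $\bar x_Y$ and $X$. The Bayes rule, which knows $B$ and $W$ and sees the training data, has capacity
$$C^*=-\frac1{2d}\sum_i\log(1-r_i^2).$$
We call this the Shannon limit. The short argument is recalled in the proof of Theorem 3.

## 3 Capacity of the CLS Classifier

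### 3.1 The threshold for a given tuning

Define
$$T=(1-\eta)\Sigma+\eta I,\qquad A=T^{-1},\qquad \theta=\frac{w_+\operatorname{tr}(AB)}{1+w_+\operatorname{tr}(AV)}\in[0,1).$$
For $s\ge0$, let $\Lambda_s=V^{-1}+2s\theta A$ and
$$G(s)=\frac1{2d}\Big[2s\operatorname{tr}\{A(B-\theta V)\}+\log\det(I+2s\theta VA)-s^2\operatorname{tr}(A\Lambda_s^{-1}A\Sigma)\Big]. \tag{3}$$
Put $C(\eta,\theta)=\max_{s\ge0}G(s)$. We use the same definition for all $(\eta,\theta)\in[0,1]^2$.

**Theorem 1.** *Assume (A) and $\min(m/d,w_+)\to0$. Fit (1) with any symmetric quadratic loss, and fix $\epsilon>0$.*

*(a) If $\log k\ge\{C(\eta,\theta)+\epsilon\}d$, then* Err $\to1$.

*(b) Suppose that $w_+(1+d/m)\to0$, or that $T$ is a multiple of $V$. If $\log k\le\{C(\eta,\theta)-\epsilon\}d$, then* Err $\to0$.

**Remark 1.** When $m=o(d)$, part (a) covers every tuning. If in addition $B$ and $W$ are multiples of $I$, so does part (b). A data-driven choice among boundedly many tunings fails whenever each of them fails.

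For a fixed weight $\gamma<1$, the parameter $\theta$ tends to zero. This gives a barrier that does not depend on the noise level.

**Theorem 2.** *Assume (A), fix $\gamma\in[0,1)$, and let $m$ be arbitrary.*

*(a) For any $\lambda\geq0$, the linear CLS classifier has capacity*
$$C(\eta,0)=\frac{\{\operatorname{tr}(AB)\}^2}{2d\operatorname{tr}(AVA\Sigma)}\le\frac1{2d}\sum_ir_i^2 .$$
*In particular,* Err $\to1$ *if $k\ge e^{d/2}$.*

*(b) Let $\lambda=0$, and let the scores range over all polynomials of degree at most $p$, with $p\ge1$ fixed. If $\log k\ge\{C(0,0)+\epsilon\}d$ for some $\epsilon>0$, then* Err $\to1$.

The bound in (a) is only the first term of the Taylor series of $C^*$. The Shannon limit diverges as the noise vanishes, while this bound stays below $1/2$.

### 3.2 Attaining the Bayes error

**Theorem 3.** *Let $B=\rho\Sigma$, with $\rho\in(0,1)$ fixed and $\Sigma$ any positive definite matrix. Let $1/L\le(\log k)/d\le L$, and let $m\ge1$ be arbitrary. Put $v=\rho+(1-\rho)/m$ and $r=\rho/\sqrt v$. The linear CLS classifier with $\lambda=0$ and*
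$$\gamma^*=\frac{k+vd}{k+2vd}$$
*satisfies*
$$\mathrm{Err}=\Phi\left(\frac{\log k+\frac d2\log(1-r^2)}{r\sqrt d}\right)+o(1),$$
*where $\Phi$ is the standard normal distribution function. The Bayes error equals the same expression up to $o(1)$.*

An informal picture explains the result. Take $\Sigma=I$ and $m$ large. With a fixed $\gamma<1$, the classifier ranks classes by $\mu_j^Tx$, and it is misled by the rare classes whose means are unusually long. With $\gamma^*$, it ranks them by approximately
$$\frac{\mu_j^Tx}{\rho d+\|\mu_j\|^2}.$$
The true class scores about $1/2$. A class reaches $1/2$ exactly when $\|x-\mu_j\|^2\le\|x\|^2-\rho d$, and the right side is about $(1-\rho)d$. This is the decoding sphere of Shannon's coding argument.

**Remark 2.** Theorems 1–3 also hold if the sum-zero constraint is dropped and the loss is written as (2). They then apply to the rescaled squared loss of Hui and Belkin (2021). In the model of Theorem 3, an optimal relative weight for the correct class is $\gamma^*/(1-\gamma^*)=1+k/(vd)$.

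### 3.3 The limit of quadratic losses

Write $C_\infty(\eta,\theta)$ and $C^*_\infty$ for the values obtained by replacing $V$ with $B$. Thus $C^*_\infty=(2d)^{-1}\log\det(I+W^{-1}B)$. Define
$$\bar C=\max_{(\eta,\theta)\in[0,1]^2}C_\infty(\eta,\theta),\qquad \mathcal D=\min_{\alpha,\beta\ge0}\frac1d\|W-\alpha\Sigma-\beta I\|_F^2 .$$

**Theorem 4.** *Assume (A), $m\to\infty$ and $m=o(d)$. Fix $\epsilon>0$.*

*(a) If $\log k\ge(\bar C+\epsilon)d$, then* Err $\to1$ *in (1) for every sequence of symmetric quadratic losses and penalties. If $\log k\le(\bar C-\epsilon)d$, then* Err $\to0$ *for some sequence of CLS tunings $(\gamma,\lambda)$.*

*(b) There are constants $c,K>0$, depending only on $L$, such that*
$$c\,\mathcal D\le C^*_\infty-\bar C\le K\mathcal D .$$
*In particular, $\bar C=C^*_\infty$ if and only if $W$ is a nonnegative linear combination of $B$ and $I$.*

## 4 Examples

In all three examples, $m\to\infty$ and $m=o(d)$.

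**Example 1 (spherical classes).** Let $B=\rho I$ and $W=(1-\rho)I$. A fixed $\gamma<1$ has capacity $\rho/2$. If $\gamma=1$ and $\lambda>0$ is bounded, then $\theta\to1$. Maximizing (3), at $1+2s\rho=2\rho+\sqrt{1+4\rho^2}$, gives the capacity
$$\tfrac12\operatorname{arsinh}(2\rho)-\frac{\sqrt{1+4\rho^2}-1}{4\rho}.$$
The table compares these values with the capacity at $\gamma^*$.

| $\rho$ | fixed $\gamma<1$ | $\gamma=1$, bounded $\lambda$ | $\gamma^*$ (Shannon limit) |
|---|---|---|---|
| 0.5 | 0.250 | 0.234 | 0.347 |
| 0.9 | 0.450 | 0.381 | 1.151 |
| 0.99 | 0.495 | 0.410 | 2.303 |

Here $\gamma=1$ with the growing penalty $\lambda=mvd$ also attains the Shannon limit, since it gives the same $(T,w)$ as $\gamma^*$. The next example shows that a penalty cannot replace the weight in general.

We need one inequality. Let $V=B$, and let $A,B,\Sigma$ be diagonal with entries $a_i,b_i,\sigma_i$. Put $\rho_i=b_i/\sigma_i$, $y_i=sa_ib_i$ and $u_i=2\theta y_i$. Coordinate $i$ contributes
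$$2y_i-u_i+\log(1+u_i)-\frac{y_i^2}{\rho_i(1+u_i)}$$
to $2dG(s)$. Maximizing over $y_i$ with $u_i$ held fixed gives
$$2G(s)\le\frac1d\sum_i\{\rho_i-(1-\rho_i)u_i+\log(1+u_i)\}. \tag{4}$$

**Example 2 (every fixed weight fails).** Let $B=\rho\Sigma$. Give $\Sigma$ the eigenvalue $1$ on a fraction $\tau$ of the coordinates, and the eigenvalue $\tau(1-\rho)/2$ on the rest. If $\gamma=1$, then $A=I$ for every $\lambda$, so $u_i=u\sigma_i$ for some $u\ge0$. By (4),
$$2G(s)\le\rho+\tau\Big\{\log(1+u)-\frac{1-\rho}2u\Big\}\le\rho+\tau\log\frac2{1-\rho}.$$
Choose $\tau$ so that the right side is less than one. Let $k=\lceil e^{Rd}\rceil$, where
$$\tfrac12\le R<\tfrac12\log\frac1{1-\rho}.$$
By Theorems 1 and 2, every fixed $\gamma\in[0,1]$ has error tending to one, with every sequence of penalties. By Theorem 3, the error at $\gamma^*$ tends to zero. Since $\rho$ can be close to one, $R$ can be arbitrarily large.

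**Example 3 (every symmetric quadratic loss fails).** Let $\Sigma=I$. Let $B$ have the eigenvalues $1/2$ and $1-\delta$, each on half of the coordinates, with $0<\delta<1/2$. Then $A=I$ for every tuning, and $u_i=u\rho_i$. Inequality (4) and the concavity of the logarithm give
$$2G(s)\le\tfrac34-\tfrac u8+\log\big(1+\tfrac{3u}4\big)<\log6 .$$
Thus no symmetric quadratic loss in (1) handles $6^{d/2}$ classes. The Shannon limit is $\frac14\log(2/\delta)$, which is arbitrarily large.

## 5 Summary and Discussion

In the Gaussian random effects model, the CLS weight can increase the number of separable classes by an exponential factor. The useful weights lie at distance of order $d/k$ from one, so a fixed grid misses them. For proportional covariances, one such weight makes linear least squares asymptotically Bayes optimal. For general covariances and $1\ll m\ll d$, Theorem 4 gives the point beyond which no symmetric quadratic loss can go.

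The results are asymptotic and assume equal class sizes. Outside the two cases of Theorem 1(b), we have proved only an upper bound for an individual tuning. Unequal class sizes and the Gaussian kernel remain to be studied.

## Appendix

### Preliminaries

Constants $c,K>0$ may change from line to line. They depend only on $L$ and on parameters declared fixed. Matrix norms are operator norms unless marked $F$. The abbreviation w.h.p. means with probability tending to one.

We use two standard facts.

1. Consider a centered Gaussian vector of dimension $O(d)$ with bounded covariance. A quadratic form in it with bounded matrix has variance $O(d)$.
2. An $m\times d$ standard Gaussian matrix has largest singular value at most $\sqrt d+\sqrt m+t$. If $m\le d$, its smallest singular value is at least $\sqrt d-\sqrt m-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

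Let
$$S_j=\frac1m\sum_l(x_{jl}-\bar x_j)(x_{jl}-\bar x_j)^T,\qquad M_j=\frac1m\sum_lz_{jl}z_{jl}^T .$$
With $\bar z_j=(1,\bar x_j^T)^T$ and $e_0=(1,0,\dots,0)^T$, we have $M_j=\bar z_j\bar z_j^T+\operatorname{diag}(0,S_j)$ and $M_je_0=\bar z_j$. The matrix $S_j$ is independent of $(\bar x_j,X)$.

The following event holds w.h.p.:
$$\mathcal E=\Big\{\|X\|^2\le Kd,\quad\max_j\operatorname{tr}M_j\le Kd,\quad\max_j\|S_j\|\le K(1+d/m)\Big\}.$$
Indeed, Jensen's inequality gives $E\exp(c\operatorname{tr}M_j)\le e^{Kd}$, Fact 2 controls $S_j$, and $k\le e^{Ld}$ permits a union bound.

Put $A_j=(T+w_+S_j)^{-1}$ and $\Delta_j=A-A_j$. Then $\Delta_j$ has rank at most $m$, and $0\preceq\Delta_j\preceq A$ and $\Delta_j\preceq w_+AS_jA$. Hence, with $h=\min(m,w_+d)$,
$$E\operatorname{tr}\Delta_j\le Kh,\qquad\text{and on }\mathcal E,\quad\operatorname{tr}\Delta_j\le Kh,\quad\|\Delta_j\|\le Kw_+(1+d/m). \tag{5}$$
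Under the assumptions of Theorem 1, $h=o(d)$. If $(U,X)$ has a bounded second-moment matrix and is independent of $S_j$, then (5) gives
$$U^T\Delta_jU+|U^T\Delta_jX|=O_p(h). \tag{6}$$

Finally, put $\omega=w_+d/(1+w_+d)$ and
$$D_j=(1-\omega)d+\omega(1+\bar x_j^TA_j\bar x_j),\qquad F_j=\frac{1+\bar x_j^TA_jX}{D_j}.$$
The ratio $F_j$ depends only on $X$ and the data of class $j$.

**Lemma 1.** *Assume (A) and $\min(m/d,w_+)\to0$. Then w.h.p. there are $a_0>0$ and $b_0$, not depending on $j$, such that*
$$\max_j|a_0f_j(X)+b_0-F_j|\le e^{-cd}.$$

*Proof.* Let $H=\operatorname{diag}(1,T)$ and $\hat H=(1-\eta)k^{-1}\sum_jM_j+\eta I$. After a positive rescaling of the coefficients, (1) minimizes
$$\sum_j\{\beta_j^T(\hat H+wM_j)\beta_j-2\beta_j^T\bar z_j\}.$$
Therefore
$$\beta_j=\hat R_j(\bar z_j-u),\qquad\hat R_j=(\hat H+wM_j)^{-1}, \tag{7}$$
where the multiplier $u$ enforces $\sum_j\beta_j=0$. Since $E\|\hat H-H\|_F^2\le Kd^2/k$, we have $\|\hat H-H\|\le k^{-1/3}$ w.h.p. We work on this event and on $\mathcal E$, and write $z=(1,X^T)^T$. Put $R_j=(H+w_+M_j)^{-1}$. The Sherman–Morrison formula gives
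$$z^TR_j\bar z_j=\frac{1+\bar x_j^TA_jX}{1+w_+(1+\bar x_j^TA_j\bar x_j)}=\frac{d}{1+w_+d}F_j. \tag{8}$$

*Case $|w|\le k^{-1/8}$.* Both $\hat R_j$ and $R_j$ equal $H^{-1}+O(dk^{-1/8})$. The constraint gives $\|u\|\le K\max_j\|\bar z_j\|$. Hence
$$f_j(X)=z^TH^{-1}\bar z_j-z^TH^{-1}u+O(d^2k^{-1/8}).$$
By (8), $dF_j=z^TH^{-1}\bar z_j+O(d^2k^{-1/8})$. The claim follows.

*Case $w>k^{-1/8}$.* We have $w\bar z_j=(\hat R_j^{-1}-\hat H)e_0$, so (7) reads $w\beta_j=e_0-\hat R_j(\hat He_0+wu)$. Averaging over $j$ identifies the last bracket and gives
$$w\beta_j=e_0-\hat R_j\hat R^{-1}e_0,\qquad\hat R=\frac1k\sum_j\hat R_j. \tag{9}$$
The resolvent identity gives $\|\hat R_j-R_j\|\le Kk^{-1/3}$. The $R_j$ are independent, identically distributed and bounded. So $\|\hat R-R\|\le Kk^{-1/3}$ w.h.p., where $R=ER_j$. The symmetry $x\mapsto-x$ shows that $Re_0=R_{00}e_0$.

We claim that $R\succeq cI$. If $w\le1$, this follows from Jensen's inequality for the matrix inverse. If $w>1$, then $m=o(d)$. Let $N_j$ be the orthogonal projection onto $\ker M_j$. Restricting the maximum in
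$$y^TR_jy=\max_\xi\{2\xi^Ty-\xi^T(H+wM_j)\xi\}$$
to $\xi\in\ker M_j$ shows that $R_j\succeq cN_j$. Given $\mu_j$, the projections of the $x_{jl}$ onto $\mu_j^\perp$ are independent centered Gaussian vectors. By Fact 2, the nonzero eigenvalues of $mM_j$ are at least $cd$ with probability $1-o(1)$. On that event, $I-N_j\preceq mM_j/(cd)$. Taking expectations gives $\|I-EN_j\|\le Km/d+o(1)\to0$, which proves the claim.

It follows that $\hat R^{-1}e_0=e_0/R_{00}+O(k^{-1/3})$. Also $R_je_0=e_0-wR_j\bar z_j$. Substituting these into (9) and using (8),
$$R_{00}\,wf_j(X)=R_{00}-1+\omega F_j+O(\sqrt d\,k^{-1/3}).$$
Since $\omega\ge k^{-1/8}/2$, division by $\omega$ completes the proof. ∎

Without the constraint, $u=0$. The first case is unchanged. In the second, $w\beta_j=e_0-R_je_0+O(k^{-1/3})$, which gives the same conclusion. This justifies Remark 2.

Next we interpret (3). Let $\pi=N(0,V)$ and
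$$q(u,x)=u^TAx-\theta u^TAu,\qquad q_0=Eq(\bar x_Y,X)=\operatorname{tr}\{A(B-\theta V)\}.$$
A Gaussian integral gives
$$\psi_s(x):=\log\int e^{sq(u,x)}\pi(du)=-\tfrac12\log\det(I+2s\theta VA)+\tfrac{s^2}2x^TA\Lambda_s^{-1}Ax .$$
Thus $dG(s)=sq_0-E\psi_s(X)$. The law with density $e^{sq-\psi_s}$ relative to $\pi$ is
$$\pi_{s,x}=N(s\Lambda_s^{-1}Ax,\Lambda_s^{-1}).$$
The conditional law of $\bar x_Y$ given $X=x$ is $\pi_x=N(B\Sigma^{-1}x,\Gamma)$, where
$$\Gamma=V-B\Sigma^{-1}B=W/m+(B^{-1}+W^{-1})^{-1}.$$
The eigenvalues of $\Gamma$ lie in $[c,K]$. Let $t_i$ be the eigenvalues of $\Lambda_s\Gamma$. Since $dC^*=E\,\mathrm{KL}(\pi_X\|\pi)$,
$$\begin{aligned}2d\{C^*-G(s)\}&=2E\,\mathrm{KL}(\pi_X\|\pi_{s,X})\\&=\sum_i(t_i-1-\log t_i)+\|\Lambda_s^{1/2}(B\Sigma^{-1}-s\Lambda_s^{-1}A)\Sigma^{1/2}\|_F^2.\end{aligned} \tag{10}$$

**Lemma 2.** *Uniformly in $\eta,\theta\in[0,1]$ and $1\le m\le\infty$, the function $G$ has a maximizer $s_0\in(0,K]$. On $[0,s_0+1]$ we have $c\le-G''\le K$. Moreover, $C(\eta,\theta)$ is uniformly Lipschitz in $(\eta,\theta,1/m)$.*

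*Proof.* We have $G(0)=0$ and $G'(0)=\operatorname{tr}(AB)/d>0$. If $G(s)\ge0$, the right side of (10) is at most $Kd$. Every $t_i$ is at least $cs\theta$, so the first term forces $s\theta\le K$. Then $\Lambda_s$ is well conditioned, and the second term forces $s\le K$.

Next, $-dG''(s)=E\psi_s''(X)$, and $\psi_s''(x)$ is the variance of $q(\cdot,x)$ under $\pi_{s,x}$. This variance is
$$\|\Lambda_s^{-1/2}V^{-1}\Lambda_s^{-1}Ax\|^2+2\theta^2\operatorname{tr}\{(A\Lambda_s^{-1})^2\}.$$
For bounded $s$, its mean lies in $[cd,Kd]$. Finally, for bounded $s$, (3) has bounded derivatives in $\eta$, $\theta$ and $1/m$. ∎

Write $q_j=\bar x_j^TA_jX-\theta\bar x_j^TA_j\bar x_j$. The next lemma shows that, when $T$ is a multiple of $V$, an unusual scatter matrix gives a wrong class little advantage.

**Lemma 3.** *Suppose $T$ is a multiple of $V$. For $j\ne Y$ and any $s,\theta\ge0$,*
$$\log E(e^{sq_j}\mid X,S_j)\le\psi_s(X)+s\theta\operatorname{tr}(V\Delta_j).$$

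*Proof.* Put $Q=V^{1/2}A_jV^{1/2}$ and $y=V^{-1/2}X$. The left side equals
$$-\tfrac12\log\det(I+2s\theta Q)+\tfrac{s^2}2y^TQ^2(I+2s\theta Q)^{-1}y .$$
Replacing $Q$ by $V^{1/2}AV^{1/2}$ gives $\psi_s(X)$. The latter matrix is a multiple of $I$ and dominates $Q$, so we may compare eigenvalue by eigenvalue. On $t\ge0$, the function $t^2/(1+2s\theta t)$ is increasing, and $\frac12\log(1+2s\theta t)$ has Lipschitz constant $s\theta$. The bound follows. ∎

### Proof of Theorem 1

Write $C=C(\eta,\theta)$, and put
$$F_0=\frac{\operatorname{tr}(AB)}{(1-\omega)d+\omega\operatorname{tr}(AV)} .$$
By Fact 1 and (6), $F_Y=F_0+o_p(1)$. Since $\omega F_0=\theta$ and $(1-\omega)dF_0=q_0$,
$$D_j(F_j-F_0)=q_j-q_0+1-\theta. \tag{11}$$
On $\mathcal E$, we have $0<D_j\le Kd$ for all $j$. Given $Y$, the other $k-1$ classes are independent, identically distributed and independent of $X$. Fix a small $\delta>0$.

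*Part (a).* Let $s=s_0+\delta$. Lemma 2 gives $c\delta\le-G'(s)\le K\delta$. Consider an auxiliary experiment in which $X$ and $S_j$ keep their laws, but $\bar x_j$ is drawn from $\pi_{s,X}$. The pair $(\bar x_j,X)$ is then centered Gaussian with bounded covariance. Also,
$$Eq(\bar x_j,X)=E\psi_s'(X)=q_0-dG'(s).$$
By Fact 1 and (6), the following two inequalities hold w.h.p. in this experiment:
$$q_j\ge q_0+c\delta d,\qquad sq(\bar x_j,X)-\psi_s(X)\le d(C+K\delta).$$
For the second, note that the mean of its left side is $dG(s)-sdG'(s)$.

So, for a set of values of $X$ whose probability tends to one, both inequalities hold with conditional probability at least $1/2$. The second one bounds the likelihood ratio of the auxiliary experiment to the original one. In the original experiment, therefore, for such $X$ and $j\ne Y$,
$$P(q_j\ge q_0+c\delta d\mid X)\ge\tfrac12e^{-d(C+K\delta)} .$$
Choose $\delta$ with $K\delta<\epsilon$. Then w.h.p. at least one of the $k-1$ wrong classes satisfies $q_j\ge q_0+c\delta d$. By (11), that class has $F_j\ge F_0+c\delta$, with a smaller $c$. Lemma 1 shows that it beats the true class.

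*Part (b).* Outside an event of vanishing probability, an error requires $F_j\ge F_0-\delta$ for some $j\ne Y$. By (11), it then requires $q_j\ge q_0-K\delta d$.

If $w_+(1+d/m)\to0$, then (5) gives $\max_j|q_j-q(\bar x_j,X)|=o(d)$ on $\mathcal E$. In this case we apply the Chernoff bound at $s_0$ to $q(\bar x_j,X)$. If $T$ is a multiple of $V$, we apply it to $q_j$ on the event $\operatorname{tr}\Delta_j\le Kh$, using Lemma 3.

In both cases, the union bound over $j\ne Y$, given $X$, is at most
$$k\exp\{\psi_{s_0}(X)-s_0q_0+K\delta d+o(d)\}=k\exp\{-dC+K\delta d+o_p(d)\}.$$
This tends to zero in probability when $K\delta<\epsilon$. ∎

### Proof of Theorem 2

*Part (a).* We have $|w|\le1/\{(1-\gamma)k\}$. Hence both parts of Theorem 1 apply, and $\theta\to0$. By Lemma 2, the capacity is $C(\eta,0)$. At $\theta=0$,
$$2dG(s)=2s\operatorname{tr}(AB)-s^2\operatorname{tr}(AVA\Sigma),$$
which gives the stated formula. The Cauchy–Schwarz inequality gives
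$$\operatorname{tr}(AB)\le\|V^{1/2}A\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}BV^{-1/2}\|_F,$$
and hence the bound. Finally, $r_i^2\le1-c$ because $\Gamma\succeq cI$. So $C(\eta,0)\le(1-c)/2$.

*Part (b).* The unpenalized fit and $C(0,0)$ are invariant under linear changes of coordinates, so assume $\Sigma=I$. Let $z(x)$ list the orthonormal Hermite polynomials of total degree at most $p$, and define $M_j$ and $\bar z_j$ from these features. Equation (7) still holds, now with $E\hat H=I$.

Every fixed moment of $\|z(X)\|$ is polynomially bounded in $d$. Chebyshev's inequality gives $\|\hat H-I\|\le k^{-1/3}$ w.h.p. The inequalities of Jensen and Markov, with moments of order 200, show that w.h.p. $\|z(X)\|^2$ and all $\operatorname{tr}M_j$ are at most $k^{1/100}$. Since $|w|\le K/k$, the first case of the proof of Lemma 1 now gives, uniformly in $j$,
$$f_j(X)=\frac1m\sum_lz(x_{jl})^Tz(X)+b_0+o(1).$$

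By Mehler's formula, $z(x')^Tz(x)$ is the sum of the coefficients of $t^0,\dots,t^p$ in
$$(1-t^2)^{-d/2}\exp\left\{\frac{t\,x^Tx'-t^2(\|x\|^2+\|x'\|^2)/2}{1-t^2}\right\}.$$
Each factor $d$, $\|x\|^2$ or $\|x'\|^2$ carries at least two powers of $t$. So $z(x')^Tz(x)$ equals $(x^Tx')^p/p!$ plus a fixed polynomial of degree at most $p-1$ in $(x^Tx',\|x\|^2,\|x'\|^2,d)$.

Put $\tilde F_j=p!\,d^{-p}\,\bar z_j^Tz(X)$. It follows that $\tilde F_Y=(\operatorname{tr}B/d)^p+o_p(1)$. This holds for any $m$, because the terms of the average over $l$ have the same law and converge in $L^1$.

Now run the auxiliary experiment of Theorem 1(a) with $\eta=\theta=0$. Change only the law of $\bar x_j$, and keep the law of the residuals $x_{jl}-\bar x_j$. Each pair $(x_{jl},X)$ is Gaussian with bounded covariance, and $Ex_{jl}^TX=\operatorname{tr}B-dG'(s)$. Hence
$$\tilde F_j=\{\operatorname{tr}B/d-G'(s)\}^p+o_p(1),$$
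which exceeds $\tilde F_Y$ by at least a positive constant w.h.p. The same change of measure shows that, in the original experiment, some wrong class wins w.h.p. ∎

### Proof of Theorem 3

We first recall the bounds for the Bayes rule, which hold for general $B$ and $W$. Let
$$\imath_j=\log\frac{d\pi_X}{d\pi}(\bar x_j).$$
Given the training data and $Y=j$, the law of $X$ has density $e^{\imath_j}$ relative to $N(0,\Sigma)$. Hence, for any rule $\hat Y$ and any $t>0$,
$$P(\hat Y=Y,\ \imath_Y\le\log k-t)\le e^{-t}.$$
Every rule therefore satisfies
$$\mathrm{Err}\ge P(\imath_Y\le\log k-t)-e^{-t}. \tag{12}$$
Conversely, $Ee^{\imath_j}=1$ for $j\ne Y$. So the rule that maximizes $\imath_j$ has error at most $P(\imath_Y\le\log k+t)+e^{-t}$. Under (A), $\imath_Y=dC^*+O_p(\sqrt d)$, which gives the Shannon limit.

Now let $B=\rho\Sigma$ and $\lambda=0$. By invariance, assume $\Sigma=I$. Then $A=I$ and $V=vI$. The weight $\gamma^*$ gives
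$$w=\frac1{vd},\qquad\theta=\frac\rho{2v},\qquad\omega=\frac1{1+v},\qquad h\le K .$$
By Fact 1 and (6), $F_Y=F_0+O_p(d^{-1/2})$. With $c$ as in Lemma 1, put
$$t=\omega(F_Y-2e^{-cd})=\theta+O_p(d^{-1/2}).$$
This depends only on $X$ and the data of class $Y$. Let $q_j^t$ denote $q_j$ with $t$ in place of $\theta$. The difference $D_j(F_j-t/\omega)-q_j^t$ does not depend on $j$.

Outside an event of vanishing probability, an error requires $F_j\ge t/\omega$ for some $j\ne Y$. It therefore requires
$$q_j^t\ge q_Y^t-2e^{-cd}D_Y=\bar x_Y^TX-t\|\bar x_Y\|^2+O_p(1).$$
Condition on $X$ and class $Y$. Apply Lemma 3 with $t$ in place of $\theta$ and with $s=\rho/(v-\rho^2)$, on the event $\operatorname{tr}\Delta_j\le K$. The union bound over $j\ne Y$ is $k\exp\{-J(t)+O_p(1)\}$, where
$$J(t)=s(\bar x_Y^TX-t\|\bar x_Y\|^2)+\frac d2\log(1+2stv)-\frac{s^2v\|X\|^2}{2(1+2stv)} .$$

For this $s$, we have $\pi_{s,x}=N(\rho x,(v-\rho^2)I)=\pi_x$. Hence $J(\theta)=\imath_Y$. Moreover,
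$$J'(\theta)=s\{-\|\bar x_Y\|^2+d(v-\rho^2)+\rho^2\|X\|^2\}.$$
This has mean zero, so it is $O_p(\sqrt d)$. Also, $J''=O_p(d)$ uniformly on $[0,1]$. Taylor's theorem gives $J(t)=\imath_Y+O_p(1)$. Consequently,
$$\mathrm{Err}\le P(\imath_Y\le\log k+d^{1/4})+o(1). \tag{13}$$

Diagonalizing each coordinate pair shows that $\imath_Y$ has the law of
$$-\frac d2\log(1-r^2)+\frac r2\sum_{i=1}^d(\xi_i^2-\zeta_i^2),$$
where the $\xi_i$ and $\zeta_i$ are independent standard normals. Its variance is $r^2d$, and $r\ge\rho$. Apply the central limit theorem to (13), and to (12) with $t=d^{1/4}$. This proves both assertions. ∎

### Proof of Theorem 4

*Part (a).* The first assertion follows from Theorem 1(a) and the Lipschitz bound in Lemma 2.

For the second, Lemma 2 gives a constant $\delta>0$ and a pair $(\eta,\theta)$ with $\delta\le\theta\le1-\delta$ and $C_\infty(\eta,\theta)\ge\bar C-\epsilon/2$. For large $d$, this value of $\theta$ is produced by
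$$w=\frac{\theta}{\operatorname{tr}(AB)-\theta\operatorname{tr}(AV)}=O(1/d).$$
By Section 2.1, the pair $(\eta,w)$ comes from a CLS classifier. Since $w(1+d/m)\to0$, Theorem 1(b) applies.

*Part (b).* Take $V=B$. Then
$$\Lambda_s-\Gamma^{-1}=2s\theta A-W^{-1},\qquad B\Sigma^{-1}=\Gamma W^{-1}.$$
Write $\asymp$ for equality up to constant factors. For bounded $s$, the first term on the last line of (10) is $\asymp\|\Lambda_s-\Gamma^{-1}\|_F^2$. The second is
$$\asymp\|(\Lambda_s-\Gamma^{-1})\Gamma W^{-1}+W^{-1}-sA\|_F^2 .$$
Adding them, and multiplying the resulting matrices by the well-conditioned $T$ and $W$, gives
$$d\{C^*_\infty-G(s)\}\asymp\|2s\theta W-T\|_F^2+\|sW-T\|_F^2. \tag{14}$$

For the lower bound, take the maximizing $s$, which is bounded by Lemma 2. If $s$ is below a small constant, then $\|sW-T\|_F^2\ge cd\ge c'd\mathcal D$. Otherwise,
$$\|sW-T\|_F^2=s^2\|W-T/s\|_F^2\ge cd\mathcal D,$$
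because $T/s$ is a nonnegative combination of $\Sigma$ and $I$.

For the upper bound, let $\alpha\Sigma+\beta I$ attain $\mathcal D$. It is the projection of $W$ onto a convex cone that contains $I$. Its Frobenius norm therefore lies between $\operatorname{tr}W/\sqrt d$ and $\|W\|_F$, so $c\le\alpha+\beta\le K$. Substitute $s=1/(\alpha+\beta)$, $\eta=\beta/(\alpha+\beta)$ and $\theta=1/2$ into (14). This gives $C^*_\infty-\bar C\le K\mathcal D$.

Finally, $W=\alpha\Sigma+\beta I$ forces $\alpha<1$, and it is equivalent to $(1-\alpha)W=\alpha B+\beta I$. Hence $\mathcal D=0$ exactly when $W$ is a nonnegative combination of $B$ and $I$. ∎
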